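\documentclass[10pt]{article}

\usepackage[american]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,paralist,xspace,times,fullpage}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\bounded}{\textsc{Bounded}\xspace}
\newcommand{\poisson}{\textsc{Poisson}\xspace}
\newcommand{\hedge}{\textsc{Hedge}\xspace}
\newcommand{\fmax}{f_{\max}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\Dmin}{D_{\min}}
\newcommand{\fh}{\hat f}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Combining replication and re-execution on arbitrary task graphs\\
under energy, reliability and makespan constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph of $n$ tasks must be executed before a deadline on identical,
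speed-scalable processors that suffer transient faults. A run-time policy may
replicate tasks, re-execute them and choose their speeds according to the
failures seen so far. Every execution runs to completion, and an error is
detected when it ends. We compare ourselves with the best such policy, on
arbitrary graphs. Suppose first that spare processors are available and that
any $k$ executions may fail. We give a policy that exceeds the deadline by a
factor of at most $1+\eps$, and whose worst-case energy is $O(\eps^{-2})$ times
the optimum. It is built by a randomized algorithm, in time polynomial in $n$,
$k$ and $1/\eps$. Up to the same factors, the optimum equals the fault-free
energy plus $k$ times a \emph{price per fault}, which is read off the median
makespan of a random experiment without replication. Suppose next that
executions fail independently with probability at most $q\le 1/100$. Then any
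reliability threshold $1-\delta\ge 1-1/e$ for the whole application is met at
the cost of one more factor: either $O(1+\log n/\log(1/q))$ on the energy, or
$1+\log^* n$ on the deadline. With a limited number of processors, both
results hold with the deadline relaxed by a further constant factor.
\end{abstract}

\section{Introduction}

Energy, execution time and reliability pull a schedule in different
directions. With \emph{dynamic voltage and frequency scaling (DVFS)}, a task of
weight $w$ run at speed $f$ takes time $w/f$ and consumes $wf^2$, so that any
slack before the deadline can be converted into energy savings. But slow
processors are more exposed to transient faults~\cite{Zhu04}, and the same
slack is needed to recover from these faults. Two remedies are in common use:
(i)~\emph{re-execution} runs a task again after it has failed, which wastes
little energy but delays its successors; (ii)~\emph{replication} runs several
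copies of a task at once, which causes no delay but must be paid for even when
nothing fails.

Aupy, Benoit and Robert~\cite{ABR} formalized this tri-criteria problem for
re-execution, measuring both makespan and energy in the worst case. They ended
their paper by asking for the best trade-offs that can be reached when
replication and re-execution are combined, with very large platforms in mind.
This is the question that we address. Its difficulty is that a good
combination is a \emph{policy}, not a schedule. The number of replicas that a
task deserves depends on the delays already incurred throughout the graph, so
there are exponentially many situations to plan for. This dependence cannot be
ignored: fixing a mix of replicas and re-executions for each task in advance
can cost a polynomial factor in energy (Proposition~\ref{prop.local}).

We review the closest works. Izosimov et al.~\cite{Izo05} assign re-execution,
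replication or both to each task so as to tolerate $k$ transient faults, and
Pop et al.~\cite{Pop07} study DVFS with re-execution and a bounded number of
faults. Assayad et al.~\cite{Assayad11} use replication in a tri-criteria list
scheduling heuristic. These papers do not give polynomial-time approximation
guarantees. Aupy and Benoit~\cite{AB} do give such guarantees for a combination
of both techniques: a fully polynomial approximation scheme for linear chains,
and a constant ratio with a relaxed deadline for independent tasks. Their
schedules are static, with at most two executions and one reliability
threshold per task. Adaptive replication was studied by
Malewicz~\cite{Malewicz}, Lin and Rajaraman~\cite{Lin} and Crutchfield et
al.~\cite{Crutchfield}, who minimize the expected makespan of unit tasks.
Their machines may be unrelated, which is more general than our platform, but
their guarantees are for restricted graphs such as forests, and they have
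neither an energy bound nor a reliability threshold.

Our approach borrows from the theory of games. Lazarus et
al.~\cite{Lazarus} showed that a game in which the players bid for the right to
move is equivalent to the game in which a coin decides who moves. Avni et
al.~\cite{Avni} proved equivalences of this kind for mean-payoff games in which
both players pay their bids, and this is the nearest precedent for our main
idea: launching replicas is a bid, which an adversary must match with faults.
Playing against an adversary by following the value of a random experiment
goes back to Erd\H{o}s and Selfridge~\cite{ES}; see also~\cite{Spencer,Peres}.
In these games, moves are made one at a time. In a task graph, many bids are
open at once, over overlapping periods of unrelated lengths, and each of them is
placed before the outcomes of the others are known. Handling this is the main
technical step (Lemmas~\ref{lem.deadline} and~\ref{lem.sum}).

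The model is given in Section~\ref{sec.model}. Our first contribution is a
description of the optimal trade-off for every task graph, when spare
processors are available and at most $k$ executions fail. Let $E^*(D)$ be the
least worst-case energy of a policy that meets the deadline $D$, and let
$E_0(D)$ be the least energy in the absence of faults. We define a price per
fault $H(D)$, independent of $k$ (Section~\ref{sec.price}), and prove that for
$0<\eps\le1$,
\[
E^*(D)\ge\max\Big(E_0(D),\frac{k\,H(D)}{8}\Big)
\qquad\text{and}\qquad
E^*\big((1+\eps)D\big)\le\frac{16}{\eps^2}\,E_0(D)+\frac{34}{\eps}\,k\,H(D).
\]
The second contribution is a policy that attains the upper bound within a
constant factor, and is computed in randomized time polynomial in $n$, $k$ and
$1/\eps$ (Section~\ref{sec.bounded}). The third contribution carries this
policy over to the probabilistic fault model of~\cite{ABR}, with one
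reliability threshold $1-\delta$ for the whole application. There
$\ln(1/\delta)$ plays the role of $k$, and we lose a factor that grows slowly
with $n$ but does not depend on $\delta$ (Section~\ref{sec.poisson}).
Section~\ref{sec.procs} removes the need for spare processors, at the cost of a
constant factor on the deadline. We know of no earlier constant-factor
guarantee against adaptive policies for this problem on arbitrary graphs, even
with a relaxed deadline. Section~\ref{sec.conclusion} lists what remains open.

\section{The tri-criteria problem}
\label{sec.model}

The application is a directed acyclic graph $\mathcal G=(V,\mathcal E)$ with
tasks $T_1,\dots,T_n$ of weights $w_i>0$. Processors are identical and can run
at any speed in $[\fmin,\fmax]$, where $0<\fmin\le\fmax$; a single speed is a
special case. Until Section~\ref{sec.procs}, there are as many processors as
needed. If a mapping is prescribed, as in~\cite{ABR}, we add to $\mathcal E$ an
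edge between consecutive tasks of each processor, and replicas run on spare
processors.

Each execution of a task is called a \emph{copy}. A copy runs at one speed and
is never interrupted. Whether it has succeeded or failed becomes known when it
ends. A task is \emph{completed} when one of its copies ends successfully, and
it is \emph{ready} when all its predecessors are completed. A \emph{policy}
launches copies of ready tasks, at any times, in any number and at any speeds,
as a function of the outcomes observed so far. It is defined for every history
of outcomes. A \emph{run} is what the policy does for one choice of outcomes.

\subsection{Makespan}

A copy of $T_i$ at speed $f$ lasts $w_i/f$. The makespan of a run is the time
at which the last task is completed, and it is infinite if some task is never
completed. Let $\Dmin$ be the length of a longest path when each task is
executed once at speed $\fmax$. We always assume that the deadline satisfies
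$D\ge\Dmin$.

\subsection{Reliability}

A copy of $T_i$ at speed $f$ has a \emph{strength} $a_i(f)\ge1$, which measures
how hard it is to make it fail. The function $a_i$ is continuous,
nondecreasing and concave on $[\fmin,\fmax]$. The required level of
reliability is a number $k\ge1$, and we consider two fault models.

In the \bounded model, any copies may fail, provided that their total strength
is at most $k$. Such a run is called \emph{legal}. With $a_i\equiv1$, this is
the usual requirement of tolerating $k$ transient faults~\cite{Izo05}, however
they are correlated.

In the \poisson model, copies fail independently. We take the first-order
formula of~\cite{ABR} as the definition of the failure probability: a copy of
$T_i$ at speed $f$ fails with probability
\[
\lambda_0\,e^{-df}\,\frac{w_i}{f}=e^{-a_i(f)},\qquad\text{where}\quad
a_i(f)=df+\ln\frac{f}{\lambda_0w_i}.
\]
Here $\lambda_0>0$ and $d\ge0$ are constants of the platform. We assume that
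all these probabilities are at most some $q\le1/100$, which is the range in
which~\cite{ABR} uses the formula. The thresholds per task of~\cite{ABR} are
replaced by one threshold $1-\delta$ for the whole application, with
$0<\delta\le1/e$, and we let $k=\ln(1/\delta)$.

\subsection{Energy}

A copy of $T_i$ at speed $f$ consumes $w_if^2$, whatever its outcome. The
energy of a run is the sum over all the copies launched. The energy spent per
unit of strength is
\[
c_i(f)=\frac{w_if^2}{a_i(f)}.
\]

\subsection{Optimization problems}

A policy \emph{achieves} $(D,E)$ if its makespan is at most $D$ and its energy
is at most $E$,
\begin{compactitem}
\item in every legal run, for the \bounded model;
\item with probability at least $1-\delta$, for the \poisson model.
\end{compactitem}
In either model, $E^*(D)$ is the infimum of the values $E$ such that some
policy achieves $(D,E)$. Random choices do not help a policy, since its best
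random string can be fixed, so policies are taken to be deterministic.

A \emph{fault-free schedule} is a choice of one speed $f_i^0$ per task such
that the durations $w_i/f_i^0$ add up to at most $D$ on every path. Its energy
is $\sum_iw_i(f^0_i)^2$, and $E_0(D)$ is the least such energy; this is the
convex problem studied in~\cite{ABDR}. In a run that meets the deadline, the
copies that complete the tasks form a fault-free schedule. Hence
$E_0(D)\le E^*(D)$.

Running times count arithmetic operations on real numbers. Evaluating $a_i$
counts as one operation, and so does finding the largest speed that satisfies
the convex inequality $w_if^2\le x\,a_i(f)$ for a given $x>0$. When
$a_i\equiv1$, the latter amounts to taking a square root.

\section{The price of a fault}
\label{sec.price}

For a given $H>0$, we define a \emph{reference experiment}. It uses no
replication, and a copy fails with a probability proportional to its energy per
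unit of strength. Let $\fh_i$ be the largest speed in $[\fmin,\fmax]$ such that
$c_i(\fh_i)\le H/4$, and let
\[
\ell_i=\frac{w_i}{\fh_i},\qquad \pi_i=\frac{c_i(\fh_i)}{H}\le\frac14 .
\]
Task $T_i$ is executed at speed $\fh_i$ until it succeeds, and each attempt
fails with probability $\pi_i$. The numbers of failures $Z_1,\dots,Z_n$ are
thus independent, with $\Pr[Z_i\ge m]=\pi_i^m$. For $y\in\mathbb N^n$, let
$L(y)$ be the length of a longest path of $\mathcal G$ when each $T_i$ has
length $(1+y_i)\ell_i$. The experiment misses the deadline with probability
\[
F(H)=\Pr[L(Z)>D].
\]
We set $F(H)=1$ if some $\fh_i$ does not exist. The \emph{price of a fault} is
\[
H(D)=\inf\{H>0:\ F(H)\le 1/2\}.
\]
It is finite: if $H\ge4\fmax^2\sum_iw_i$, then $\fh_i=\fmax$ for all $i$, and
$F(H)\le\sum_i\pi_i\le1/4$. The $\pi_i$ are only a device of the analysis; they
are not the actual failure probabilities.

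We first show that no policy can avoid paying this price.

\begin{lemma}
\label{lem.lower}
In both fault models, if a policy achieves $(D,E)$, then $F(H)\le 4E/(kH)$ for
every $H>0$. In particular, $E^*(D)\ge kH(D)/8$.
\end{lemma}

The idea is to impose the delays of the reference experiment on the policy. As
the policy cannot foresee them, only a small part of its energy goes into
copies that have to be destroyed.

\begin{proof}
Modify the policy so that it stops for good when its next copy would bring the
energy above $E$. It still achieves $(D,E)$, and now \emph{every} run consumes
at most $E$. The number of copies is bounded, so there are finitely many runs.

An \emph{attack} is a rule that declares some copies \emph{doomed} when they
are launched. Doomed copies fail. The other copies succeed in the \bounded
model, and they fail with their usual probabilities in the \poisson model. Let
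$S$ be the total strength of the doomed copies. We claim that
\begin{equation}
\label{eq.attack}
\text{if the deadline is always missed under an attack, then } \EE[S]\ge k
\text{ under this attack.}
\end{equation}
In the \bounded model, the run under attack cannot be legal, so $S>k$. In the
\poisson model, a run of probability $P>0$ under the attack has probability
$Pe^{-S}$ without it. All these runs miss the deadline, so
$\delta\ge\EE[e^{-S}]\ge e^{-\EE[S]}$ by convexity. This proves~\eqref{eq.attack}.

If some $\fh_i$ does not exist, doom all copies of $T_i$. The strength of each
is less than $4/H$ times its energy. Then~\eqref{eq.attack} gives $k\le4E/H$,
as required.

Otherwise, draw $Z$, and for each $i$ doom the copies of $T_i$ that end less
than $(1+Z_i)\ell_i$ time units after $T_i$ became ready. The makespan is then
at least $L(Z)$. Applying~\eqref{eq.attack} to each value of $Z$ with $L(Z)>D$,
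we obtain $\EE[S]\ge kF(H)$. It remains to prove that $\EE[S]\le4E/H$.

Fix a task $T_i$ and the values $Z_j$ for $j\ne i$. In the \poisson model, also
fix the random numbers that decide the ordinary failures (one uniform number
for the $h$-th copy of each task, for each $h$). The time at which $T_i$ becomes
ready, if it ever does, does not depend on $Z_i$, and we measure time from
there. List the copies of $T_i$ that are launched when all of them are doomed.
The actual run coincides with that run strictly before time $(1+Z_i)\ell_i$.
Hence every doomed copy of $T_i$ is in the list. Moreover, a listed copy with
start time $\sigma$ and duration $t$ is launched whenever
$\sigma<(1+Z_i)\ell_i$, and it is doomed exactly when $\sigma+t<(1+Z_i)\ell_i$.
Since $\Pr[(1+Z_i)\ell_i>x]=\pi_i^{\lfloor x/\ell_i\rfloor}$ for $x\ge0$, this
copy satisfies
\[
\Pr[\text{doomed}]\le\pi_i^{m}\,\Pr[\text{launched}],\qquad\text{where }
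m=\lfloor t/\ell_i\rfloor .
\]
Let $f$ be its speed. We check that $\pi_i^m\le4c_i(f)/H$. If $m=0$, then
$f>\fh_i$, and so $c_i(f)>H/4$. If $m\ge1$, then $\fh_i/(m+1)<f\le\fh_i$.
Because $a_i$ is nondecreasing, $c_i(f)\ge\pi_iH/(m+1)^2$, and we conclude with
$(m+1)^2\pi_i^{m-1}\le(m+1)^24^{1-m}\le4$. Therefore
\[
a_i(f)\Pr[\text{doomed}]\le\frac4H\,w_if^2\,\Pr[\text{launched}].
\]
We sum over the list, average over the fixed values, and sum over $i$. This
gives $\EE[S]\le4E/H$. The last statement follows by taking $H=8E/k$.
\end{proof}

For an example, take the single speed $1$, $a_i\equiv1$, and $D=\beta\Dmin$ for
an integer $\beta\ge1$. The experiment meets the deadline unless some $Z_i$
reaches $\beta$, so $H(D)\le4(\sum_iw_i^\beta)^{1/\beta}$. For $\beta=1$, this
is of the order of the total weight, which is what pure replication pays per
fault. As $\beta$ grows, it decreases to the order of the largest weight, which
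is what pure re-execution pays. For $n$ independent unit tasks and $H\ge4$, we
have $F(H)=1-(1-H^{-\beta})^n$, and the price is $\Theta(n^{1/\beta})$.

\section{\bounded model}
\label{sec.bounded}

We now describe the policy \hedge. It replicates a task in proportion to the
harm that one more failure of this task would do in the reference experiment.
Its parameters are:
\begin{compactitem}
\item an accuracy $\eps\in(0,1]$, and a value $H$ with $F(H)\le1/2$;
\item a fault-free schedule $(f^0_i)$, with durations $t_i=w_i/f_i^0$;
\item a number $K\ge1$ and an integer $r\ge0$.
\end{compactitem}
For the \bounded model, we will take $K=k$ and $r=0$; other values serve in
Section~\ref{sec.poisson}. Let $\Lambda=(r+1)\eps D/2$, let $\one_i$ be the
$i$-th unit vector, and define
\[
\psi(x)=\min\Big(1,\max\Big(0,\frac{x-D}{\Lambda}\Big)\Big),\qquad
\Phi(y)=\EE\big[\psi(L(y+Z))\big],\qquad
\Delta_i(y)=\Phi(y+\one_i)-\Phi(y).
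\]
The policy uses estimates $\tilde\Delta_i(y)$ such that
\begin{equation}
\label{eq.estimate}
\Delta_i(y)\le\tilde\Delta_i(y)\le\Delta_i(y)+\frac1{n+K}
\qquad\text{whenever } \textstyle\sum_jy_j\le K .
\end{equation}

\paragraph{The policy.}
Tasks are executed in \emph{rounds}. The copies of a round start together and
have the same speed, which for the $m$-th round of $T_i$ is
\[
f_{i,m}=\min\big(\fh_i,\;2^{m+1}f^0_i/\eps\big).
\]
A round fails if all its copies fail. The policy maintains the vector $y$ of
the numbers of failed rounds of the tasks, initially $0$. Simultaneous events
are handled one after the other.
\begin{compactenum}
\item When $T_i$ becomes ready, it goes through a \emph{prelude}, which lasts
at most $r\,w_i/f_{i,1}$ and may complete the task. (There is no prelude when
$r=0$.) If the task is not completed, its first round is then launched.
\item The $m$-th round of $T_i$ consists of one \emph{base copy} and
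$\lfloor3K\tilde\Delta_i(y)/a_i(f_{i,m})\rfloor$ \emph{extra copies}, where $y$
is the current vector. In Section~\ref{sec.poisson}, first rounds may have
several base copies.
\item When a round of $T_i$ fails, $y_i$ is increased by one, and the next round
of $T_i$ is launched before any other event is handled.
\end{compactenum}
The strength of a round is the total strength of its copies. By construction,
it is at least $3K\Delta_i(y)$. A run is \emph{regular} if its failed rounds
have total strength at most $K$, and the policy gives up as soon as this is
violated. In a regular run, at most $K$ rounds fail, so all tasks are completed,
after at most $n+K$ rounds.

We will use two properties of the speeds:
\begin{equation}
\label{eq.speeds}
\ell_i\le\frac{w_i}{f_{i,m}}\le\ell_i+\frac{\eps t_i}{2^{m+1}}
\qquad\text{and}\qquad
c_i(f_{i,m})\le2\pi_iH\le\frac H2 .
\end{equation}
The first is immediate, and so is the second if $f_{i,m}=\fh_i$. Otherwise,
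$f=f_{i,m}$ satisfies $2\fmin\le f<\fh_i$. As $a_i$ is concave and positive,
\[
a_i(f)\ge\frac{f-\fmin}{\fh_i-\fmin}\,a_i(\fh_i)\ge\frac{f}{2\fh_i}\,a_i(\fh_i),
\]
which yields $c_i(f)\le2c_i(\fh_i)=2\pi_iH$.

\begin{lemma}
\label{lem.deadline}
The makespan of a regular run is at most $(r+1)(1+\eps)D$.
\end{lemma}

The number of copies of a round is chosen at its launch, and other rounds may
fail while it is in progress. The point is that these failures can only reduce
the harm done by the round itself.

\begin{proof}
Suppose that a round of $T_i$ is launched with the vector $y$, and fails when
the vector is $y'\ge y$. In between, the ancestors of $T_i$ are already
completed and its descendants have not started. Hence $y$ and $y'$ agree on
every path through $T_i$. For a fixed $Z$, a longest path through $T_i$ thus has
the same length $P$ under $y+Z$ and under $y'+Z$. For $z$ equal to either of
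these vectors, $L(z+\one_i)=\max(L(z),P+\ell_i)$, and so
\[
\psi(L(z+\one_i))-\psi(L(z))=\max\big(0,\ \psi(P+\ell_i)-\psi(L(z))\big).
\]
As $L(y'+Z)\ge L(y+Z)$, we get $\Delta_i(y')\le\Delta_i(y)$. Consequently, the
failure of a round of strength $x$ increases $\Phi$ by at most $x/(3K)$.

Initially, $\Phi(0)\le F(H)\le1/2$. The final vector $y$ of a regular run
therefore satisfies $\psi(L(y))\le\Phi(y)\le1/2+1/3<1$, that is,
$L(y)<D+\Lambda$. Also $L(0)\le D$, because $F(H)<1$.
By~\eqref{eq.speeds}, task $T_i$ is completed at most
\[
r\Big(\ell_i+\frac{\eps t_i}4\Big)+(1+y_i)\ell_i+\frac{\eps t_i}2
\]
time units after it becomes ready. Summing along a path, we find that the
makespan is at most
$r(D+\eps D/4)+D+\Lambda+\eps D/2\le(r+1)(1+\eps)D$.
\end{proof}

Next we bound the total amount of replication. The bound does not depend on the
width of the graph, nor on the spread of the weights.

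\begin{lemma}
\label{lem.sum}
In a regular run of makespan $M$,
\[
\sum_{\text{rounds}}\pi_i\,\Delta_i(y)\le1+\frac M\Lambda,
\]
where $T_i$ is the task of the round and $y$ is the vector at its launch.
\end{lemma}

We fix the outcome $Z$ of the experiment and follow the run. The terms of the
re-executions telescope. The term of a first round measures how far its task
leads all the paths that avoid it. Another path needs at least this much time to
catch up, so these leads fit into disjoint periods of the run.

\begin{proof}
The run is fixed, and only $Z$ is random. Since
$\Pr[Z_i=m+1]=\pi_i\Pr[Z_i=m]$, we have
$\pi_i\Delta_i(y)=\EE[\theta_i(y,Z)]$, where
\[
\theta_i(y,Z)=
\begin{cases}
\psi(L(y+Z))-\psi(L(y+Z-\one_i))&\text{if } Z_i\ge1,\\
0&\text{otherwise.}
\end{cases}
\]
It suffices to prove that $\sum_{\text{rounds}}\theta_i(y,Z)\le1+M/\Lambda$ for
every $Z$.

A round of $T_i$ other than the first is launched just after the vector has
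changed from $y-\one_i$ to $y$. Its term is at most the increase of
$\psi(L(y+Z))$ caused by this change. This quantity never decreases and stays
in $[0,1]$, so these rounds contribute at most $1$.

Now consider the tasks $T_i$ that have a first round and satisfy $Z_i\ge1$. Let
$s_i$ and $y^i$ be the time and the vector at the launch of this round, and let
\[
g_i=L(y^i+Z)-L(y^i+Z-\one_i)\in[0,\ell_i].
\]
The term of the round is at most $g_i/\Lambda$. The round lasts at least
$\ell_i$, so the interval $[s_i,s_i+g_i)$ lies in $[0,M]$. We show that these
intervals are pairwise disjoint, which will complete the proof. Observe that
\begin{equation}
\label{eq.avoid}
\text{under $y^i+Z$, every path that avoids $T_i$ has length at most }
L(y^i+Z)-g_i .
\end{equation}

Let $g_i,g_j>0$, where the first round of $T_i$ is launched before that of
$T_j$. We must prove that $s_j\ge s_i+g_i$. This is clear if $T_i$ is an
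ancestor of $T_j$, since then $s_j\ge s_i+\ell_i$. Moreover, $T_j$ cannot be an
ancestor of $T_i$. So assume that no path contains both tasks.

Let $P$ be a longest path under $y^j+Z$. As $g_j>0$, it contains $T_j$, and
hence it avoids $T_i$. Its length under $y^j+Z$ is $L(y^j+Z)\ge L(y^i+Z)$.
By~\eqref{eq.avoid}, it has grown by at least $g_i$ between the two launches.
This growth is due to rounds of tasks $T_h$ of $P$ that failed between the two
launches, each of which adds $\ell_h$. These tasks are ancestors of $T_j$,
because $T_j$ and its descendants have had no round yet. Each of these failures
launches a new round of $T_h$. That round lasts at least $\ell_h$, starts no
earlier than $s_i$, and ends no later than $s_j$. Rounds of tasks of the same
path do not overlap in time. Hence $s_j-s_i\ge g_i$.
\end{proof}

\begin{lemma}
\label{lem.energy}
In a regular run, the energy spent outside the preludes and the base copies of
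first rounds is at most $34KH/\eps$.
\end{lemma}

\begin{proof}
By~\eqref{eq.speeds}, the extra copies of a round of $T_i$ consume at most
$3K\tilde\Delta_i(y)\,c_i(f_{i,m})\le6KH\,\pi_i\tilde\Delta_i(y)$. There are at
most $n+K$ rounds, and $\pi_i\le1/4$. By~\eqref{eq.estimate} and
Lemmas~\ref{lem.deadline} and~\ref{lem.sum}, all extra copies together consume
at most
\[
6KH\Big(1+\frac{2(1+\eps)}{\eps}+\frac14\Big)=KH\Big(19.5+\frac{12}\eps\Big).
\]
When a round of speed $f$ fails, the next base copy has speed at most $2f$. It
consumes at most $4w_if^2=4c_i(f)a_i(f)\le2Ha_i(f)$, which is at most $2H$ times
the strength of the failed round. These copies add at most $2KH$, and
$21.5+12/\eps\le34/\eps$.
\end{proof}

The parameters of the policy remain to be computed.

\begin{lemma}
\label{lem.compute}
In both fault models, each of the following can be computed, with probability
at least $1-\gamma$, in time polynomial in the size of the instance, $K$ and
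$\log(1/\gamma)$:
\begin{compactenum}[(i)]
\item a fault-free schedule of energy at most $2E_0(D)$;
\item a value $H$ with $F(H)\le1/2$ and $kH\le32E^*(D)$;
\item for given $H$, $\Lambda$ and $K$, a deterministic polynomial-time
procedure $\tilde\Delta$ that satisfies~\eqref{eq.estimate}.
\end{compactenum}
\end{lemma}

\begin{proof}
(i) The energy of $T_i$ with duration $t$ is $w_i^3/t^2$. Cut
$[w_i/\fmax,w_i/\fmin]$ into intervals whose endpoints have a ratio of at most
$\sqrt2$, and replace this convex function by its chords. This overestimates it
by a factor of at most $2$, and turns the problem into a linear program in the
start times and durations.

(ii) Start from $H=\max_iw_i\fmin^2/a_i(\fmax)$, for which some $\fh_i$ does not
exist and $F(H)=1$. Double $H$ repeatedly, each time estimating $F(H)$ within
$1/8$ by sampling $Z$, and stop when the estimate is at most $3/8$. This happens
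at the latest when $H\ge4\fmax^2\sum_iw_i$. The final value satisfies
$F(H)\le1/2$ and $F(H/2)>1/4$. By Lemma~\ref{lem.lower}, the latter inequality
implies $kH\le32E^*(D)$.

(iii) Draw $N$ samples of $Z$, once and for all. Let $\tilde\Delta_i(y)$ be the
sample mean of $\psi(L(y+Z+\one_i))-\psi(L(y+Z))$, plus $1/(2(n+K))$. It is
evaluated with $2N$ longest path computations. There are at most $n(n+1)^K$
pairs $(i,y)$ in~\eqref{eq.estimate}. By Hoeffding's inequality and a union
bound, $N=O\big((n+K)^2(K\log(n+1)+\log(1/\gamma))\big)$ samples suffice for all
of them simultaneously.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm.bounded}
Consider the \bounded model with spare processors. For every task graph, every
$D\ge\Dmin$, every $k\ge1$ and every $\eps\in(0,1]$,
\[
E^*(D)\ge\max\Big(E_0(D),\frac{kH(D)}8\Big)
\qquad\text{and}\qquad
E^*\big((1+\eps)D\big)\le\frac{16}{\eps^2}E_0(D)+\frac{34}\eps\,kH(D).
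\]
Moreover, a randomized algorithm outputs, with probability at least $1-\gamma$,
a policy that achieves
\[
\Big((1+\eps)D,\ \ \frac{32}{\eps^2}E_0(D)+\frac{1088}{\eps}E^*(D)\Big).
\]
The algorithm and the policy run in time polynomial in the size of the instance,
$k$, $1/\eps$ and $\log(1/\gamma)$.
\end{theorem}

Randomness is used only to build the policy. Once this has succeeded, the
guarantee holds for every legal run.

\begin{proof}
The lower bound is Lemma~\ref{lem.lower}, together with $E_0(D)\le E^*(D)$. Run
\hedge with $K=k$ and $r=0$. Every legal run is regular, so its makespan is at
most $(1+\eps)D$ by Lemma~\ref{lem.deadline}. By Lemma~\ref{lem.energy}, its
energy is at most
\[
\sum_iw_if_{i,1}^2+\frac{34}\eps\,kH\ \le\
\frac{16}{\eps^2}\sum_iw_i(f^0_i)^2+\frac{34}\eps\,kH .
\]
For the upper bound on $E^*$, take an optimal fault-free schedule and
$\tilde\Delta=\Delta$, and let $H$ tend to $H(D)$ through values with
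$F(H)\le1/2$. For the algorithm, take the parameters from
Lemma~\ref{lem.compute}, applied with $\gamma/2$.
\end{proof}

With a single speed, the first base copies consume exactly $E_0(D)$, and the
upper bound improves to $E_0(D)+34kH(D)/\eps$.

We close this section by showing that two features of
Theorem~\ref{thm.bounded} are necessary. Both examples have unit tasks, the
single speed $1$, and $a_i\equiv1$.

The first feature is that \hedge looks at the failures of other tasks. Call a
policy \emph{local} if each task has a fixed timetable of launches, counted from
the time at which it becomes ready, and follows it until a copy succeeds. This
covers pure replication, pure re-execution, and any mix of the two that is
chosen in advance for each task.

\begin{prop}
\label{prop.local}
There are arbitrarily large instances with $k=n$ and $E^*(4\Dmin)=O(n)$ on
which, for every integer $\beta\ge4$, every local policy that meets the
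deadline $\beta\Dmin$ has a worst-case energy of at least
$n^{1+1/(4\beta)}/(4\beta)$.
\end{prop}

\begin{proof}
Take $m=2^h$ disjoint chains of $h\ge3$ tasks, so that $n=mh$ and $\Dmin=h$. For
$H=4$, we have $\pi_i=1/4$ and $\EE[2^{Z_i}]=3/2$. By Markov's inequality, the
probability that some chain has more than $2h$ failures is at most
$2^h(3/2)^h4^{-h}\le1/2$. Hence $H(3h)\le4$, and Theorem~\ref{thm.bounded} with
$\eps=1/3$ gives $E^*(4h)=O(n)$.

Consider a local policy that meets the deadline $\beta h$. Let $X_{i,j}$ be the
number of copies in the timetable of $T_i$ that start strictly before time $j$.
Let $s=2\beta$ and $x=m^{1/s}$. Suppose that at least half of the tasks of some
chain satisfy $X_{i,s}\le m$. All the corresponding copies may fail, since there
are at most $hm=k$ of them. The chain then lasts at least $(s+1)h/2>\beta h$, a
contradiction. So at least $n/2$ tasks satisfy $X_{i,s}>x^s$.

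For each of these tasks, consider the least $j\ge1$ with $X_{i,j}>x^j$, and note
that $X_{i,j-1}\le x^{j-1}$. At least $n/(2s)$ tasks share the same $j$. Choose
$\min(\lceil n/(2s)\rceil,\lfloor k/x^{j-1}\rfloor)$ of them, and let their
copies that start strictly before time $j-1$ fail. This run is legal. None of
these tasks is completed before time $j$ of its timetable, so each launches more
than $x^j$ copies. The energy is at least
$\min(nx/(2s),kx/2)=nx/(4\beta)$. Finally, $m\ge\sqrt n$ gives
$x\ge n^{1/(4\beta)}$.
\end{proof}

The second feature is that the factor between $E^*$ and $E_0+kH$ depends on
$\eps$. In particular, the formula does not hold up to a constant factor with
the exact deadline.

\begin{prop}
\label{prop.eps}
For arbitrarily small $\eps>0$, there are instances with
$E^*((1+\eps)D)=\Omega\big(\log\frac1\eps\big)\cdot\big(E_0(D)+kH(D)\big)$.
\end{prop}

\begin{proof}
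Take $h$ stages of $m=h^2$ tasks, where each task precedes all tasks of the next
stage. Let $k=h^2$, $D=2h-1$ and $\eps=1/(2h)$, so that $(1+\eps)D<2h$.

For $H=2m/\ln h$ and $h$ large, $\pi_i=(\ln h)/(2m)$. The probability that some
$Z_i$ is at least $2$ is at most $(\ln h)^2/(4h)$. Each stage is free of
failures with probability $(1+o(1))h^{-1/2}$, independently of the others. With
probability tending to $1$, every stage thus has length at most $2$ and some
stage has length $1$. Hence $H(D)\le2m/\ln h$, and $E_0(D)+kH(D)=O(km/\ln h)$.

Suppose that a policy achieves $((1+\eps)D,km)$. In each stage, consider the
copies launched less than one time unit after the stage became ready. Pick the
task that has the fewest of them, and let these copies fail. This choice can be
made before any of their outcomes is revealed. By induction on the stages, the
run stays legal: as long as it is legal, at most $km$ copies have been launched,
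and we fail at most a fraction $1/m$ of them. Every stage lasts at least $2$, so
the deadline is missed. Hence $E^*((1+\eps)D)\ge km$.
\end{proof}

\section{\poisson model}
\label{sec.poisson}

On a large graph, a typical run of the \poisson model has many failures, and
their total strength can be far above $k=\ln(1/\delta)$. We use the preludes to
absorb these ordinary failures, so that the rounds only have to deal with
exceptional bad luck.

Let $Q=\lfloor q^{-1/2}\rfloor\ge10$, so that each copy fails with probability at
most $Q^{-2}$. For an integer $\kappa\ge1$, define $\kappa_1=\kappa$ and
$\kappa_{m+1}=Q^{\kappa_m}$, and let $r(\kappa)$ be the least integer $r\ge0$
such that $Q^{\kappa_{r+1}}\ge n$.

\begin{theorem}
\label{thm.poisson}
Consider the \poisson model with spare processors, $q\le1/100$ and
$\delta\le1/e$. For every task graph, every $D\ge\Dmin$, every $\eps\in(0,1]$
and every integer $\kappa\ge1$, a randomized algorithm outputs, with probability
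at least $1-\gamma$, a policy that achieves
\[
\Big((r(\kappa)+1)(1+\eps)D,\ \
O\Big(\frac{\kappa}{\eps^2}E_0(D)+\frac1\eps E^*(D)\Big)\Big)
\]
with the same reliability $1-\delta$. The algorithm and the policy run in time
polynomial in the size of the instance, $\log(1/\delta)$, $1/\eps$ and
$\log(1/\gamma)$.
\end{theorem}

The preludes launch batches of copies whose sizes grow like a tower of
exponentials. This device is familiar from fast randomized parallel
algorithms~\cite{Gil}. Here the growth must be stopped early enough for the
energy bound to hold with probability $1-\delta$, however small $\delta$ is.

\begin{proof}
Take a fault-free schedule and a value $H$ with $F(H)\le1/2$, and let
$r=r(\kappa)$. Let $b_i=w_if_{i,1}^2$ and $B=\sum_ib_i$. Let $u_i$ be the least
positive integer such that
\[
Q^{-u_i}\le\frac1n+\frac{\eps b_i}{H}.
\]
Then $u_i\le\kappa_{r+1}$. Set
\[
\mu=\sum_iQ^{-u_i}\le\min\Big(n,\ 1+\frac{\eps B}H\Big)
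\qquad\text{and}\qquad K=3(k+1+\mu).
\]
The prelude of $T_i$ runs successive batches of $\kappa_1,\kappa_2,\dots$
simultaneous copies at speed $f_{i,1}$. It uses only the sizes that are smaller
than $u_i$, and it stops at the first success. It thus has at most $r$ batches.
The first round of $T_i$ has $u_i$ base copies. The rest of \hedge is unchanged.

\paragraph{Energy of the preludes and first base copies.}
View the base copies of the first round of $T_i$ as its last batch. The first
batch of $T_i$ has at most $\kappa$ copies. Let $X_i$ be the energy of its other
batches. If the outcomes of all preludes are drawn in advance, the $X_i$ are
independent. If $u_i\le\kappa$, then $X_i=0$. Otherwise, the batch that follows
batch $m$ has at most $Q^{\kappa_m}$ copies, and it is launched with probability
at most $Q^{-2\kappa_m}$. Hence
\[
\EE[X_i]\le b_i\sum_mQ^{-\kappa_m}\le b_i/9 .
\]
Since $\kappa_{m+1}\ge10\kappa_m$, we also have $X_i\le3u_ib_i$. Here $u_i\ge2$,
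so the minimality of $u_i$ gives $\eps b_i/H<Q^{1-u_i}$. Therefore
$X_i\le3u_iQ^{1-u_i}H/\eps\le H/\eps$. Using $e^x\le1+2x$ on $[0,1]$, we obtain
$\EE[e^{\eps X_i/H}]\le e^{\eps b_i/H}$. By independence and Markov's
inequality,
\begin{equation}
\label{eq.prelude}
\Pr\Big[\sum_iX_i>B+(k+1)\frac H\eps\Big]\le e^{-(k+1)}.
\end{equation}

\paragraph{Regularity.}
Order the rounds as their ends are handled. Given everything observed before
its end, a round of strength $x$ fails with probability $e^{-x}$. Give it the
factor $\exp(x/2-e^{-x/2})$ if it fails, and $\exp(-e^{-x/2})$ otherwise. The
conditional mean of this factor is at most
$(1+e^{-x/2})\exp(-e^{-x/2})\le1$. The running product of the factors is thus a
nonnegative supermartingale. By the maximal inequality, the probability that it
ever exceeds $e^{k+1}$ is at most $e^{-(k+1)}$.

Let $S$ be the total strength of the rounds that have failed so far. The first
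round of $T_i$ has $e^{-x/2}\le Q^{-u_i}$. Any other round has
$e^{-x/2}\le1/10$, and it follows a failed round of the same task, whose strength
is at least $\ln100>4$. The product is therefore at least
\[
\exp(S/2-\mu-S/40)\ge\exp(S/3-\mu),
\]
which exceeds $e^{k+1}$ if $S>K$. So the run is regular with probability at
least $1-e^{-(k+1)}$.

\paragraph{Conclusion.}
With probability at least $1-2e^{-(k+1)}\ge1-\delta$, the run is regular and the
event in~\eqref{eq.prelude} does not occur. Lemma~\ref{lem.deadline} then bounds
the makespan. Since $KH/\eps\le9kH/\eps+3B$, Lemma~\ref{lem.energy} bounds the
energy by
\begin{equation}
\label{eq.poisson}
\kappa B+B+(k+1)\frac H\eps+\frac{34KH}\eps\ \le\ (\kappa+103)B+\frac{308\,kH}{\eps}.
\end{equation}
With the parameters of Lemma~\ref{lem.compute}, we have $B\le32E_0(D)/\eps^2$
and $kH\le32E^*(D)$. The running time is polynomial because $K\le3(k+1+n)$.
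\end{proof}

Three choices of $\kappa$ are worth stating:
\begin{compactitem}
\item With $\kappa=\max(1,\lceil\log_Qn\rceil)$, the deadline is $(1+\eps)D$ and
the energy ratio is $O\big(\eps^{-2}(1+\log n/\log(1/q))\big)$. This ratio is
$O(\eps^{-2})$ whenever $n$ is bounded by a fixed power of $1/q$.
\item With $\kappa=1$, the deadline is at most $(1+\log^*n)(1+\eps)D$ and the
energy ratio is $O(\eps^{-2})$, for all $n$.
\item With $\kappa=2$, the energy ratio is $O(\eps^{-2})$, and the deadline is at
most $2(1+\eps)D$ as long as $n\le Q^{Q^2}$, a bound that is at least $10^{100}$.
\end{compactitem}
None of these ratios depends on the reliability threshold.

\section{Limited number of processors}
\label{sec.procs}

We now assume that at most $p$ copies can run at the same time, and that a copy
may be placed on any processor.

\begin{theorem}
\label{thm.procs}
There is an absolute constant $C$ with the following property. Let $D$, $E$ and
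$p$ be given, and suppose that some policy achieves $(D,E)$ on $p$ processors.
Then a randomized algorithm outputs, with probability at least $1-\gamma$, a
policy on $p$ processors that achieves $(CD,CE)$ in the \bounded model, and
$(C(1+\log^*n)D,\,CE)$ in the \poisson model with $q\le1/100$ and
$\delta\le1/e$. The algorithm and the policy run in time polynomial in the size
of the instance, $k$ and $\log(1/\gamma)$.
\end{theorem}

We first make sure that no copy is too slow, so that a bound on the energy is
also a bound on the processor time. Then we fold the run onto $p$ processors by
list scheduling, and apply Graham's argument~\cite{Graham}.

\begin{proof}
We may assume that the given policy never exceeds the energy $E$ and launches no
copy that ends after $D$. Each of its runs then uses a processor time of at most
$pD$, and hence an energy of at most $pD\fmax^3$. Replacing $E$ by
$\min(E,pD\fmax^3)$, we may assume that
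\[
f_c=\Big(\frac{E}{pD}\Big)^{1/3}\le\fmax .
\]
A run that meets the deadline provides speeds $f_i$ with $\sum_iw_if_i^2\le E$
and $\sum_iw_i/f_i\le pD$. By H\"older's inequality,
$\sum_iw_i\le E^{1/3}(pD)^{2/3}=E/f_c^2$. Take the fault-free schedule of
Lemma~\ref{lem.compute}, and raise to $f_c$ all its speeds that are smaller. The
resulting schedule has energy at most $2E_0(D)+E\le3E$.

Let $H=8E/k$, so that $F(H)\le1/2$ by Lemma~\ref{lem.lower}. We claim that
$\fh_i\ge f_c$ for all $i$. Apply~\eqref{eq.attack} to the attack that dooms all
copies of $T_i$. In some run of the given policy, these copies have total
strength at least $k$. The sum of $w_if^2+f_c^3w_i/f$ over these copies is at
most $E+f_c^3pD=2E$. One of them therefore has a speed $f$ with
\[
w_if^2+\frac{f_c^3w_i}{f}\le\frac{2E}{k}\,a_i(f)=\frac H4\,a_i(f).
\]
If $f\ge f_c$, this gives $c_i(f)\le H/4$. If $f<f_c$, it gives
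$w_if_c^2\le\frac H4a_i(f)\le\frac H4a_i(f_c)$. The claim follows in both cases.

Now run \hedge with these parameters and $\eps=1$, on a virtual platform with
spare processors. In the \poisson model, use the preludes of
Section~\ref{sec.poisson} with $\kappa=1$. By the proof of
Theorem~\ref{thm.bounded}, or by~\eqref{eq.poisson}, this policy achieves
$(2(r+1)D,C'E)$ for an absolute constant $C'$, where $r=0$ or $r\le\log^*n$
respectively. All its copies have speed at least $f_c$. A run of energy at most
$C'E$ thus uses a processor time of at most $C'E/f_c^3=C'pD$.

We simulate the virtual run on the $p$ real processors. A copy enters a queue
when it is launched in the virtual run, and idle processors take copies from the
queue. The virtual clock advances to the next time at which copies end, as soon
as all these copies have really ended. Their outcomes are then passed to the
virtual policy. The simulation respects the precedence constraints, and it has
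the same failures and the same energy as the virtual run.

Consider the copy that really ends last. Unless it was queued at time $0$, it was
queued at the real end of another copy, whose virtual end is no later than its
own virtual start. Repeating this argument, we get a sequence of copies whose
virtual intervals are disjoint. Their total duration is at most $2(r+1)D$. At any
time when none of them is running, one of them is waiting in the queue, so all
$p$ processors are busy. These times add up to at most $C'D$. The real makespan
is therefore at most $(2(r+1)+C')D$.
\end{proof}

\section{Conclusion}
\label{sec.conclusion}

We have described the best trade-off between replication, re-execution and speed
scaling on arbitrary task graphs, up to a relaxation of the deadline by $1+\eps$
and a factor $O(\eps^{-2})$ on the energy. With spare processors and at most $k$
faults, the optimal energy is the fault-free energy plus $k$ times a price per
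fault. A simulation without any replication yields both this price and the
number of replicas to launch at each step. The policy extends to independent
faults, with a loss that grows slowly with $n$ and not at all with the
reliability threshold. It also extends to $p$ processors, with a constant factor
on the deadline.

Several questions remain. Our constants are large, and the policy has not been
evaluated experimentally. The factor in front of $kH(D)$ is $O(1/\eps)$, whereas
Proposition~\ref{prop.eps} only forces it to grow like $\log(1/\eps)$. That
proposition limits the formula and not all algorithms, so a constant ratio with
the exact deadline is not ruled out. In the \poisson model, we have not obtained
constant factors on both criteria for all values of $n$ and $q$. Finally, our
copies always run to completion, and it would be useful to know how the price of
a fault changes when copies can be aborted or checkpointed.

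\end{document}
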